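# The Optimal Order of Weighted Approximation on $\mathbb R^d$ by Neural Networks, with Bounds for Mixture Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maiorov and Meir proved that networks with $n$ hidden units approximate the Sobolev class with weight $\exp(-\sum|x_i|^\alpha)$, $\alpha\ge2$, with error $O(n^{-(1-1/\alpha)r/d})$. They stated a lower bound of order $(n\ln n)^{-r/(d-1)}$ and asked whether either bound can be improved. We improve both until they meet. For all $d\ge2$, $\alpha>1$ and $1\le p\le\infty$, the best order possible with one hidden layer is $n^{-(1-1/\alpha)r/(d-1)}$. It is attained by one sigmoid satisfying their assumptions, and sums of arbitrary ridge functions cannot do better. We also find the optimal order when the error is measured in $L_q$, for all $q\le p$ and, in the plane, for all $p$ and $q$. The improved upper bound holds for mixture networks as well.

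**Key words:** Ridge Functions, Freud Weights, Mixture of Experts, Lower Bounds.

## 1 Introduction

On bounded domains, the approximation of Sobolev classes by networks with one hidden layer is governed by two rates. Smooth non-polynomial activations give $n^{-r/d}$ (Mhaskar [14]; see [8] for recent work), and for the logistic function this is sharp up to a logarithm [12]. Sums of $n$ arbitrary ridge functions give exactly $n^{-r/(d-1)}$. Maiorov [9] proved this in $L_2$, and it was extended to $L_p$-smoothness and $L_q$-error, $q\le p$, in [6], [10] and [5], the last of which repairs a gap in [10]. Maiorov and Pinkus [13] constructed a sigmoid attaining this faster rate.

Less is known on the whole space. For the weight $\exp(-\sum|x_i|^\alpha)$ with $\alpha\ge2$, Maiorov and Meir [11, Theorems 3.2 and 4.1] obtained the upper bound $n^{-(1-1/\alpha)r/d}$ for neural and mixture networks. They stated the lower bound $(n\ln n)^{-r/(d-1)}$ for $p=2$ and left the gap open. The recent rates on unbounded domains in [1] and [16] concern Barron-type classes. We know of no publication that closes the gap.

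We show that the optimal order is $n^{-(1-1/\alpha)r/(d-1)}$, so each of the two bounds in [11] can be improved by a power of $n$. The activation must be chosen for this purpose. We prove that the old exponent cannot be improved for the arctangent or the logistic function.

The upper bound adapts the idea of [13], with additional control of the tails. The main work is in the lower bound. The results for the ball yield only $n^{-r/(d-1)}$, because the hardest functions live far from the origin, where the weight varies by an exponentially large factor. We deal with this in two ways. In every dimension, we absorb the weight into polynomial test functions and apply a rank argument. In the plane, we show that the slope of the weight makes certain frequencies inaccessible to ridge sums. This second effect has no unweighted counterpart, and it settles the case $p<q$.

Section 2 develops the polynomial tools. Sections 3 and 4 treat neural and mixture networks, and Section 5 lists what remains open. The longer proofs of lemmas are in the appendices.

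The letters $c,C$ denote positive constants that may change from line to line. They may depend on $d,r,\alpha,p,q$ and the activation, but never on $n$, $m$ or the function being approximated.

## 2 Weighted Approximation by Polynomials

Fix integers $d\ge2$ and $r\ge1$, a real $\alpha>1$, and $1\le p,q\le\infty$. Put
$$w(x)=\exp\Big(-\sum_{i=1}^d|x_i|^\alpha\Big),\qquad \|f\|_{p,w}=\|wf\|_{L_p(\mathbb R^d)},$$
$$W^{r,d}_{p,w}=\{f:\ \|D^\rho f\|_{p,w}\le1\text{ for }|\rho|\le r\}.$$
For a class $\mathcal F$ of functions write
$$E(\mathcal F)=\operatorname{dist}\{W^{r,d}_{p,w},\mathcal F,L_{q,w}\}=\sup_{f\in W^{r,d}_{p,w}}\ \inf_{g\in\mathcal F}\|f-g\|_{q,w}.$$
Let $\beta=1-1/\alpha$ and
$$\gamma=\begin{cases}\beta r-\frac d\alpha\big(\frac1q-\frac1p\big),&q\le p,\\[3pt] \beta r-\beta d\big(\frac1p-\frac1q\big),&p\le q.\end{cases}$$
We assume throughout that $\gamma>0$. The setting of [11] is $p=q$, where $\gamma=(1-1/\alpha)r$.

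### 2.1 Upper estimates

We use three univariate facts from [15]; see also [4, Section 2] for the first two.

1. There are linear operators $V_m$, uniformly bounded on $L_{p,w}(\mathbb R)$ and with values in the polynomials of degree less than $2m$, such that $\|g-V_mg\|_{p,w}\le Cm^{-\beta r}\sum_{j\le r}\|g^{(j)}\|_{p,w}$.
2. If $\deg P\le m$ and $p\le q$, then $\|P\|_{q,w}\le Cm^{\beta(1/p-1/q)}\|P\|_{p,w}$.
3. If $\deg P\le m$, then $\|P\|_{q,w}\le C\|wP\|_{L_q[-Cm^{1/\alpha},\,Cm^{1/\alpha}]}$.

**Lemma 2.1** *Let $\mathbf P_m$ be the space of polynomials on $\mathbb R^d$ of total degree at most $m$. Then $E(\mathbf P_m)\le Cm^{-\gamma}$ for $m\ge1$, and $E(\{0\})<\infty$.*

**Proof** Let $V_m^{(i)}$ act in the variable $x_i$, and put $\Pi_m=V_m^{(1)}\cdots V_m^{(d)}$. Since
$$I-\Pi_m=\sum_{i=1}^d V_m^{(1)}\cdots V_m^{(i-1)}(I-V_m^{(i)}),$$
we have $\|f-\Pi_mf\|_{p,w}\le Cm^{-\beta r}$ for $f\in W^{r,d}_{p,w}$.

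Every $P\in\mathbf P_m$ satisfies $\|P\|_{q,w}\le Cm^{\beta r-\gamma}\|P\|_{p,w}$. For $p\le q$ this follows from fact 2 in each variable and Minkowski's integral inequality. For $q<p$ it follows from fact 3 in each variable and Hölder's inequality. Hence $\|\Pi_{2m}f-\Pi_mf\|_{q,w}\le Cm^{-\gamma}$ and $\|\Pi_1f\|_{q,w}\le C$. Summing over $m,2m,4m,\dots$ proves both claims. □

### 2.2 Tools for lower estimates

Call a class of locally integrable functions *invariant* if it is closed under multiplication by real scalars and under invertible affine changes of variable. Let $B$ be the unit ball of $\mathbb R^d$. For an integer $m\ge1$ and $y\in[-1,1]^d$ define
$$Q(y)=\sum_{i=1}^d\big((y_i+2)^\alpha-2^\alpha\big),\qquad \omega(y)=e^{-mQ(y)}.$$

**Lemma 2.2** *Let $\mathcal F$ be invariant. Let $F$ be smooth and supported in $B$, with $\|D^\rho F\|_{L_p}\le Am^{|\rho|}$ for $|\rho|\le r$. Then*
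$$E(\mathcal F)\ge cA^{-1}m^{-\beta r+\frac d\alpha(\frac1q-\frac1p)}\inf_{g\in\mathcal F}\|F-\omega g\|_{L_q(B)}.$$

**Proof** Put $R=m^{1/\alpha}$ and $x_i=R(y_i+2)$, so that $w(x)$ is a constant multiple of $\omega(y)$. On $B$ we have $|D^\rho(1/\omega)|\le Cm^{|\rho|}/\omega$. Since $m/R=m^\beta$, Leibniz's rule shows that
$$f(x)=cA^{-1}m^{-\beta r}R^{-d/p}F(y)/w(x)$$
belongs to $W^{r,d}_{p,w}$. Restrict the error norm to $y\in B$, change variables, and use invariance. □

For $V\subset\mathbb C^N$, let $\dim_kV$ be the dimension of the space of restrictions to $V$ of homogeneous polynomials of degree $k$. Let $d\mu=(1-|y|^2)^{d/2}dy$ on $B$. The following criterion is proved in Appendix A.

**Lemma 2.3** *There is a constant $\kappa\in(0,1)$ with the following property. For all large $m$, with $N=m^d$ and $k=\lfloor\kappa N\rfloor$, there are polynomials $P_1,\dots,P_N$ of degree at most $L\le Cm$, and a cubic grid $y_1,\dots,y_N$ with $m$ points per side. Define*
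$$\Lambda g=\Big(\int_BgP_i\,d\mu\Big)_{i\le N},\qquad \Lambda'g=\big(\omega(y_i)g(y_i)\big)_{i\le N}.$$
*If $q\le p$ and $\mathcal F$ is invariant, then either of the following conditions implies $E(\mathcal F)\ge cm^{-\gamma}$:*

*(i) $\dim_k\Lambda\mathcal F<e^{k/2}$;*

*(ii) $\mathcal F$ consists of continuous functions and $\dim_k\Lambda'\mathcal F<e^{k/2}$.*

To compute $\Lambda$ on ridge functions we use a classical identity. If $|\theta|=1$ and $P\in\mathbf P_L$, there is a univariate polynomial $P_\theta$ of degree at most $L$ such that
$$\int_Bg(\theta\cdot y)P(y)\,d\mu=\int_{-1}^1g(s)P_\theta(s)(1-s^2)^{d-1/2}\,ds \tag{1}$$
for all integrable $g$. To see this, substitute $y=s\theta+\sqrt{1-s^2}\,u$ with $u\perp\theta$ and $|u|\le1$. The terms of odd degree in $u$ integrate to zero.

## 3 Approximation by Sigmoidal Neural Networks

Define
$$\mathcal H_n(\phi)=\Big\{\sum_{j=1}^nc_j\phi(a_j\cdot x+b_j):\ a_j\in\mathbb R^d,\ b_j,c_j\in\mathbb R\Big\},$$
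$$\mathcal R_n=\Big\{\sum_{j=1}^ng_j(\theta_j\cdot x):\ |\theta_j|=1,\ g_j\in L_1^{\rm loc}(\mathbb R)\Big\}.$$
For locally integrable $\phi$, both classes are invariant and $\mathcal H_n(\phi)\subset\mathcal R_n$. No bounds are placed on the parameters.

We call $\phi\in C^\infty(\mathbb R)$ *admissible* if it satisfies the two hypotheses of [11].

**Assumption 3.1** *For some $b$ we have $\inf_{k\ge1}|\phi^{(k)}(b)|>0$.*

**Assumption 3.2** *The function $\phi$ and each of its derivatives are bounded.*

The logistic function $\sigma(t)=(1+e^{-t})^{-1}$ is admissible [11].

### 3.1 The optimal order

Our main result is the following.

**Theorem 3.1** *There is an admissible, strictly increasing sigmoid $\phi_*$, independent of $d,r,\alpha,p,q$, such that*
$$E(\mathcal H_n(\phi_*))\le Cn^{-\gamma/(d-1)}\qquad(n\ge1).$$
*If $q\le p$, or if $d=2$ and $p,q$ are arbitrary, then*
$$E(\mathcal R_n)\ge cn^{-\gamma/(d-1)}\qquad(n\ge1).$$
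*In particular, for all $d\ge2$, $\alpha>1$ and $1\le p\le\infty$,*
$$\operatorname{dist}\{W^{r,d}_{p,w},\mathcal H_n(\phi_*),L_{p,w}\}\asymp n^{-(1-\frac1\alpha)\frac r{d-1}},$$
*and no locally integrable activation gives a smaller order.*

The proof needs two more lemmas, which are proved in Appendix B.

**Lemma 3.1** *There is an admissible, strictly increasing $\phi_*$, with limits $0$ and $1$ at $-\infty$ and $+\infty$, that satisfies $\phi_*(t)+\phi_*(-t)=1$ and has the following property. Every sum $\sum_{j=1}^np_j(\theta_j\cdot x)$ with univariate polynomials $p_j$ lies in the $L_{q,w}$-closure of $\mathcal H_{n+2}(\phi_*)$, for all $d,\alpha,q$.*

For the second lemma let $d=2$ and $\nu=\nabla Q(0)\ne0$. Choose a unit vector $\tau\perp\nu$, and let $\Xi$ be the union of the closed discs of radius $1/2$ centred at $\tau$ and $-\tau$.

**Lemma 3.2** *Let $d=2$. There is a constant $\eta\in(0,1/2)$ with the following property. Whenever $J=\lfloor\eta^2m\rfloor\ge1$, there is a smooth $\chi$ supported in $\eta B$, equal to $1$ on $\frac\eta2B$, with $|D^\rho\chi|\le(Cm)^{|\rho|}$ for $|\rho|\le2J$, such that*
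$$\Big|\int\chi\,\omega g\,e^{im\xi\cdot y}dy\Big|\le2^{-J}\|\omega g\|_{L_1(B)}\qquad(g\in\mathcal R_J,\ \xi\in\Xi).$$

Without the weight this inequality would fail for a single plane wave.

**Proof of Theorem 3.1:**

*The upper bound.* The powers $(\theta\cdot x)^m$ span the homogeneous polynomials of degree $m$. Choose a basis $(\theta_j\cdot x)^m$, $j\le n_m=\binom{m+d-1}{d-1}$. Differentiation shows that, for each $l\le m$, the powers $(\theta_j\cdot x)^l$ span the homogeneous polynomials of degree $l$. By Lemma 3.1, $\mathbf P_m$ therefore lies in the closure of $\mathcal H_{n_m+2}(\phi_*)$. Apply Lemma 2.1 with $m\asymp n^{1/(d-1)}$. Small $n$ are covered by $E(\{0\})<\infty$.

*The lower bound for $q\le p$.* Let $g=\sum_jg_j(\theta_j\cdot y)$. By (1), $\Lambda g$ is unchanged if each $g_j$ is replaced by its orthogonal expansion up to degree $L$ for the weight $(1-s^2)^{d-1/2}$. Hence
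$$(\Lambda g)_i=\sum_{j=1}^n\sum_{l=0}^Lc_{jl}\int_B(\theta_j\cdot y)^lP_i(y)\,d\mu.$$
Following the counting method of [9] and [5], regard the numbers $c_{jl}$ and the coordinate powers $\theta_{j,h}^{\,l}$ ($h\le d$, $0\le l\le L$) as independent variables. Then $\Lambda\mathcal R_n$ lies in the image of a polynomial map of degree at most $d+1$ in $v=(d+1)n(L+1)$ variables. Therefore
$$\dim_k\Lambda\mathcal R_n\le\binom{v+(d+1)k}{v}\le\Big(e+\frac{e(d+1)k}{v}\Big)^v.$$
This is less than $e^{k/2}$ when $v/k$ is sufficiently small. Since $v/k\le Cn/m^{d-1}$, we may take $m=\lceil Cn^{1/(d-1)}\rceil$ with $C$ large. Lemma 2.3(i) gives the bound.

*The lower bound for $d=2$ and $p<q$.* Take $m=\lceil Cn\rceil$ with $C$ large, so that $J\ge\max(n,r)$. Fix a nonzero real Schwartz function $\Phi$ whose Fourier transform is supported in $\Xi$, and put $F(y)=\chi(y)\Phi(my)$. Then
$$\|D^\rho F\|_{L_s}\le Cm^{|\rho|-2/s}\quad(|\rho|\le r,\ 1\le s\le\infty),\qquad \int F^2\ge cm^{-2}.$$
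Let $g\in\mathcal R_n$ and $\Delta=\|F-\omega g\|_{L_q(B)}$. If $\Delta\le1$, then $\|\omega g\|_{L_1(B)}\le C$. Fourier inversion and Lemma 3.2 then give $|\int F\omega g|\le C2^{-J}$. By Hölder's inequality,
$$cm^{-2}\le\int F(F-\omega g)+\int F\omega g\le Cm^{-2+2/q}\Delta+C2^{-J}.$$
So $\Delta\ge cm^{-2/q}$, and this also holds when $\Delta>1$. Lemma 2.2 with $A=Cm^{-2/p}$ yields
$$E(\mathcal R_n)\ge cm^{-\beta r+2\beta(1/p-1/q)}=cm^{-\gamma}.\qquad\square$$

### 3.2 Classical sigmoids

The next theorem shows that the improvement cannot hold for every admissible activation. Its first part is [11, Theorem 3.2] for the wider range of $\alpha$ and $q$, with the finite-difference proof of [11] and [14].

**Theorem 3.2** *Every admissible $\phi$ satisfies $E(\mathcal H_n(\phi))\le Cn^{-\gamma/d}$. The arctangent is admissible, and for $q\le p$ and $n\ge2$,*
$$E(\mathcal H_n(\arctan))\ge cn^{-\gamma/d},\qquad E(\mathcal H_n(\sigma))\ge c(n\ln n)^{-\gamma/d}.$$

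**Proof**

*The upper bound.* For a multi-index $s\ne0$, the integral formula for finite differences and Assumption 3.2 give
$$h^{-|s|}\sum_{0\le l\le s}(-1)^{|s-l|}\binom sl\phi(h\,l\cdot x+b)=\phi^{(|s|)}(b)\,x^s+O_s(h|x|^{|s|+1}).$$
The remainder tends to zero in $L_{q,w}$ as $h\to0$. All monomials in $\mathbf P_m$ use the same $(m+1)^d$ units, and one more unit supplies the constants. Now apply Lemma 2.1.

*The arctangent.* At $b=\cot\vartheta$ its $j$th derivative has modulus $(j-1)!\,|\sin j\vartheta|\sin^j\vartheta$. For $\vartheta=\pi/\sqrt2$ we have $|\sin j\vartheta|\ge c/j$, so Assumption 3.1 holds. Assumption 3.2 is clear.

For complex $|\zeta|<1$ and $s\in[-1,1]$ put
$$K_\zeta(s)=1-\tfrac12\log(1-2\zeta s+\zeta^2)=1+\sum_{l\ge1}\frac{\zeta^l}{l}T_l(s),$$
where $T_l$ is the Chebyshev polynomial. For $a\neq0$, the function $\arctan(as+b)$ is a linear combination of $1$, $\log(s-z)$ and $\log(s-\bar z)$ with $z\notin\mathbb R$. Write $z=(\zeta+\zeta^{-1})/2$ and note that $K_0=1$. On $B$, every network thus has the form
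$$\sum_{j=1}^{n'}c_jK_{\zeta_j}(\theta_j\cdot y),\qquad n'=2n+1,\quad c_j\in\mathbb C.$$

By (1) and Chebyshev orthogonality, $\Lambda$ annihilates $T_l(\theta\cdot y)$ for $l>L+2d$. Hence $\Lambda[K_\zeta(\theta\cdot y)]$ is a polynomial of degree at most $Cm$ in $(\theta,\zeta)$.

Evaluate a homogeneous polynomial of degree $k$ at $\Lambda g$, where $g$ is such a network. The result is a linear combination of products
$$\prod_{j=1}^{n'}c_j^{l_j}M_j(\theta_j,\zeta_j),\qquad \sum_jl_j=k,$$
where $M_j$ is a monomial of degree at most $Cml_j$. Because $|\theta_j|=1$, we may assume that the last coordinate of $\theta_j$ has exponent $0$ or $1$. For $l_j=l$ this leaves $h_l\le CN(l+1)^d$ possible monomials.

The result is also symmetric in the $n'$ triples $(c_j,\theta_j,\zeta_j)$. It therefore lies in the span of the symmetrized products. Their number is the coefficient of $s^{n'}t^k$ in $\prod_{l\ge0}(1-st^l)^{-h_l}$. Taking $t=e^{-1/4}$ and $s=n'/N\le1/2$, we obtain
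$$\dim_k\Lambda\mathcal H_n(\arctan)\le s^{-n'}t^{-k}\exp\Big(2s\sum_lh_lt^l\Big)\le e^{k/4}(CN/n')^{n'}.$$
This is less than $e^{k/2}$ when $N/n$ is large enough. Apply Lemma 2.3(i) with $m\asymp n^{1/d}$.

*The logistic function.* We use the substitution of [3] and [12]. Index the grid by $i\in\{0,\dots,m-1\}^d$. Then $\sigma(a\cdot y_i+b)=(1+tu^i)^{-1}$ for suitable $t>0$ and $u\in(0,\infty)^d$. The coordinates of $\Lambda'g$ are thus rational functions of $(d+2)n$ parameters. They have a common positive denominator, and all degrees are at most $CnmN$. For $n\le N$ it follows that
$$\dim_k\Lambda'\mathcal H_n(\sigma)\le(CknmN)^{(d+2)n}\le e^{Cn\ln N}. \tag{2}$$
Apply Lemma 2.3(ii) with $m=\lceil C(n\ln n)^{1/d}\rceil$ and $C$ large. □

## 4 Approximation by Mixture Networks

For a positive activation $\phi$, the mixture networks of [11] form the class
$$\mathcal G_n(\phi)=\left\{\frac{\sum_{j=1}^nc_j\phi(a_j\cdot x+b_j)}{\sum_{j=1}^n\phi(a_j\cdot x+b_j)}:\ a_j\in\mathbb R^d,\ b_j,c_j\in\mathbb R\right\}.$$

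**Theorem 4.1** *For $n\ge2$ we have $E(\mathcal G_n(\phi_*))\le Cn^{-\gamma/(d-1)}$. For logistic gates and $q\le p$,*
$$c(n\ln n)^{-\gamma/d}\le E(\mathcal G_n(\sigma))\le Cn^{-\gamma/d}.$$

**Proof** Both activations satisfy $\phi(t)+\phi(-t)=1$. Given a network with $\lfloor n/2\rfloor$ units, add the reflection $\phi(-a_j\cdot x-b_j)$ of each unit, with coefficient zero. If $n$ is odd, also add the constant unit $\phi(0)$, with coefficient zero. The denominator is then identically $n/2$. Hence $\mathcal H_{\lfloor n/2\rfloor}(\phi)\subset\mathcal G_n(\phi)$, and the upper bounds follow from Theorems 3.1 and 3.2.

The class $\mathcal G_n(\sigma)$ is invariant. Under the substitution used for (2), each grid value of a mixture is a rational function of degree at most $Cnm$ in $(d+2)n$ parameters, with positive denominator. So (2) also holds for $\mathcal G_n(\sigma)$, and Lemma 2.3(ii) gives the lower bound. □

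## 5 Discussion

In the setting of [11], the error for an admissible activation lies between constant multiples of $n^{-(1-1/\alpha)r/(d-1)}$ and $n^{-(1-1/\alpha)r/d}$, and both orders occur. Like the sigmoid of [13], the optimal activation is specially constructed and uses very large output weights. It identifies the limit of the architecture and is not proposed for computation.

Three questions are not settled here. For $d\ge3$ and $p<q$ we have proved only upper bounds. For the logistic function a logarithmic gap remains. Finally, the lower bound of Theorem 3.1 does not cover mixture networks, so we do not claim that the first estimate of Theorem 4.1 is optimal.

## Appendix A

This appendix proves Lemma 2.3. Signed sums of bumps are the usual hard functions on the ball [5]. In place of the usual count of sign patterns we use the rank of an entrywise power of a matrix, a method taken from Alon [2].

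**Lemma A.1** *Let $A\ge1$ and $\kappa=(4eA^2)^{-1}$. There is $\delta>0$ such that the following holds for all large $N$, with $k=\lfloor\kappa N\rfloor$. Suppose that $V\subset\mathbb R^N$ contains, for each $\varepsilon\in\{\pm1\}^N$, a vector $u^\varepsilon$ with $1\le\varepsilon_iu_i^\varepsilon\le A$ for all but at most $\delta N$ indices. Then $\dim_kV\ge e^{k/2}$.*

**Proof** Choose $\delta\le1/2$ so small that the number of possible exceptional sets, at most $(e/\delta)^{\delta N}$, does not exceed $e^{k/2}$. Then some family $\mathcal E$ of at least $2^Ne^{-k/2}$ sign vectors shares one exceptional set. Let $I$ be its complement, so $|I|\ge N/2$. Define
$$M_{\varepsilon\varepsilon'}=\left(\frac{\sum_{i\in I}u_i^\varepsilon\varepsilon_i'}{\sum_{i\in I}u_i^\varepsilon\varepsilon_i}\right)^k,\qquad \varepsilon,\varepsilon'\in\mathcal E.$$
After rescaling the rows, each column consists of values on $V$ of a homogeneous polynomial of degree $k$. Thus $\operatorname{rank}M\le\dim_kV$.

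Each denominator is at least $|I|$. Khintchine's inequality gives, for each $\varepsilon$,
$$\sum_{\varepsilon'}M_{\varepsilon\varepsilon'}^2\le2^N\frac{(2kA^2|I|)^k}{|I|^{2k}}\le2^Ne^{-k}.$$
Since $\operatorname{tr}M=|\mathcal E|$,
$$\operatorname{rank}M\ge\frac{(\operatorname{tr}M)^2}{\sum_{\varepsilon,\varepsilon'} M_{\varepsilon\varepsilon'}^2}\ge|\mathcal E|\,2^{-N}e^k\ge e^{k/2}.\qquad\square$$

**Proof of Lemma 2.3:** Divide the cube of side $1/\sqrt d$ centred at the origin into $N$ cubes of side $\ell=1/(m\sqrt d)$, with centres $y_i$. Let $I_i=y_i+[-\ell/4,\ell/4]^d$. Fix a smooth $\psi$ with $0\le\psi\le1$, supported in $(-\frac12,\frac12)^d$ and equal to $1$ on $[-\frac14,\frac14]^d$. Put
$$F_\varepsilon(y)=\sum_i\varepsilon_i\,\psi\big((y-y_i)/\ell\big).$$
Then $\|D^\rho F_\varepsilon\|_{L_p}\le Cm^{|\rho|}$ for $|\rho|\le r$. By Lemma 2.2 and Hölder's inequality, it suffices to refute the following statement for some constant $\delta_1>0$:
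$$\text{for every }\varepsilon\text{ there is }g\in\mathcal F\text{ with }\|F_\varepsilon-\omega g\|_{L_1(B)}\le\delta_1. \tag{3}$$

*Replacing the weight by a polynomial.* The function $\exp(-m((s+2)^\alpha-2^\alpha))$ is holomorphic and bounded by $e^{Cm}$ in the ellipse with foci $\pm1$ and semi-axes $5/4$ and $3/4$. By Bernstein's theorem, polynomials of degree $D$ approximate it on $[-1,1]$ within $2e^{Cm}2^{-D}$. On that interval it is at least $e^{-Cm}$, so some $D\le Cm$ gives relative error at most $1/(2d)$. Multiplying over the coordinates, we obtain a polynomial $S$ of degree at most $Cm$ with
$$\tfrac12\le S/\omega\le2\quad\text{on }[-1,1]^d.$$
Set $\Omega=(S/\omega)(1-|y|^2)^{d/2}$. Then $0\le\Omega\le2$ on $B$, and $\Omega\ge c_0=\frac12(3/4)^{d/2}$ on each $I_i$.

*Localization.* For odd $M$, let $K(u)$ be the polynomial $(T_M(u/2)/u)^2$, normalized to have integral $1$ over $[-2,2]$. From $|T_M(s)|=|\sin(M\arcsin s)|$ we get
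$$0\le K(u)\le CM(1+M|u|)^{-2}\qquad(|u|\le2).$$
Let $t_i(y)=\prod_{h=1}^dK\big((y-y_i)_h\big)$. Then
$$\int_Bt_i\le1,\qquad \int_{I_i}t_i\ge1-\frac C{M\ell},$$
and $\sum_it_i\le CM^d$ on $B$ when $M\ell\ge1$. Choose $M\asymp m$ with $M\ell$ sufficiently large. Then
$$\frac{c_0}2\le\varepsilon_i\int_BF_\varepsilon t_i\Omega\,dy\le2\quad\text{for all }i,\varepsilon,\qquad\text{and}\qquad \sum_it_i\le CN\text{ on }B. \tag{4}$$
Define $P_i=St_i$. Its degree is at most $Cm$, and $(\Lambda g)_i=\int_B\omega g\,t_i\Omega\,dy$.

*Condition (i).* If (3) holds, then by (4)
$$\sum_i\Big|(\Lambda g)_i-\int_BF_\varepsilon t_i\Omega\,dy\Big|\le CN\delta_1.$$
Hence $c_0/4\le\varepsilon_i(\Lambda g)_i\le3$ for all but $CN\delta_1$ indices. Multiply $g$ by $4/c_0$. For small $\delta_1$, Lemma A.1 contradicts (i).

*Condition (ii).* If (3) holds, averaging over $z\in[-\ell/4,\ell/4]^d$ gives a point $z$ with
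$$\sum_i|\varepsilon_i-(\omega g)(y_i+z)|\le CN\delta_1.$$
All but $CN\delta_1$ of these terms are at most $1/2$. The ratios $\omega(y_i+z)/\omega(y_i)$ lie between two positive constants. So the images under $\Lambda'$ of a fixed multiple of the functions $g(\cdot+z)\in\mathcal F$ satisfy the hypothesis of Lemma A.1, which contradicts (ii).

Using the larger of the two resulting constants $A$ gives one $\kappa$ for both conditions. □

## Appendix B

This appendix proves the two lemmas of Section 3.

**Proof of Lemma 3.1:** As in [13], we store a dense family of polynomials in the activation. List the polynomials with rational coefficients as $p_1,p_2,\dots$, each occurring infinitely often, and let $D_j=\max(1,\deg p_j)$. Let $b$ be a point at which $\sigma$ satisfies Assumption 3.1, and put $b_j=|b|+3j$.

Fix a smooth $\psi$ supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. For parameters $\lambda,a_j\in(0,1]$ and $\kappa_j>0$ define
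$$u_j(s)=\psi(s/\lambda)\Big[\sigma(b_j)+\sigma'(b_j)s-\sigma(b_j+s)+\kappa_ja_j^{D_j}p_j(s/a_j)\Big],$$
$$\phi_*(t)=\sigma(t)+\sum_{j\ge1}\big(u_j(t-b_j)-u_j(-t-b_j)\big).$$
The summands have disjoint supports, and $\phi_*(t)+\phi_*(-t)=1$.

The coefficients of $a_j^{D_j}p_j(s/a_j)$ are no larger in modulus than those of $p_j$. We can therefore choose $\kappa_j$, independently of $a_j$, so that the last term in the bracket and all its derivatives are at most $\lambda^2\sigma'(b_j)$ in modulus on $[-1,1]$.

We have $|\sigma^{(l)}|\le C_l\sigma'$ for $l\ge1$, and $e^{-1}\le\sigma'(b_j+s)/\sigma'(b_j)\le e$ for $|s|\le1$. Taylor's formula then gives
$$|u_j|\le C\lambda^2\sigma'(b_j),\qquad |u_j'|\le C\lambda\,\sigma'(b_j),\qquad |u_j^{(l)}|\le C_{l,\lambda}\,\sigma'(b_j),$$
where $C$ depends only on $\psi$. Fix $\lambda$ so small that $\phi_*'\ge\sigma'/2$. For every choice of the $a_j$, the function $\phi_*$ increases from $0$ to $1$, has bounded derivatives, and equals $\sigma$ near $b$. It is therefore admissible.

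It remains to choose the $a_j$. Put
$$e_j(t)=\frac{\phi_*(a_jt+b_j)-\sigma(b_j)-\sigma'(b_j)a_jt}{\kappa_ja_j^{D_j}}-p_j(t).$$
This vanishes for $|t|\le\lambda/(2a_j)$. Since $0<\phi_*<1$, we also have $|e_j(t)|\le C_ja_j^{-D_j}(1+|t|)^{D_j}$, where $C_j$ does not depend on any of the $a_i$. Wherever $e_j(t)\ne0$ we have $a_j^{-1}\le2|t|/\lambda$. Hence
$$|e_j(t)|\le C_j'a_j(1+|t|)^{2D_j+1}\qquad(t\in\mathbb R).$$
Choose $a_j$ so that $C_j'a_j\le1/j$. Along a subsequence on which $p_j$ is a fixed polynomial, $e_j(\theta\cdot x)\to0$ in every $L_{q,w}$.

Thus every polynomial in $\theta\cdot x$ is a limit of functions consisting of one unit plus an affine function. A sum of $n$ such polynomials is a limit of $n$ units plus one affine function.

Finally, along the subsequence with $p_j(t)=t$,
$$\frac{\phi_*(a_jt+b_j)-\sigma(b_j)}{a_j(\sigma'(b_j)+\kappa_j)}=t+\frac{\kappa_j}{\sigma'(b_j)+\kappa_j}\,e_j(t).$$
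So every affine function is a limit of networks with two units, one of them constant. □

**Proof of Lemma 3.2:** We conjugate a differential operator by an exponential, as in Carleman estimates, and invert it approximately. In this proof the constants $C$ do not depend on $\eta\in(0,1/4)$.

*The cutoff.* We use the standard construction from [7, Section 1.4]. Let $\chi$ be the indicator of $\frac{3\eta}4B$ convolved with $2J$ copies of a mollifier of radius $\eta/(8J)$. Placing each derivative on a different mollifier gives
$$|D^\rho\chi|\le(CJ/\eta)^{|\rho|}\le(C\eta m)^{|\rho|}\qquad(|\rho|\le2J).$$
The function $Q(y)-\nu\cdot y$ is holomorphic and $O(\eta^2)$ on the polydiscs of radius $\eta$ centred in $\eta B$. Also $J\le\eta^2m\le2J$. By Cauchy's estimates and Leibniz's rule, $u=\chi e^{-m(Q-\nu\cdot y)}$ satisfies
$$|D^\rho u|\le C^J(\eta m)^{|\rho|}\quad(|\rho|\le2J),\qquad\text{and}\qquad e^{-m\nu\cdot y}\le C^J\omega\ \text{ on }\eta B. \tag{5}$$
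With $\zeta=i\xi-\nu$, the integral to be estimated is $\int g\,e^{m\zeta\cdot y}u\,dy$.

*The approximate inverse.* Each $\xi\in\Xi$ is linearly independent of $\nu$. By compactness there is $c_1\in(0,1)$ with $|v\cdot\zeta|\ge c_1$ for all $\xi\in\Xi$ and all real unit vectors $v\in\mathbb R^2$. This is where $d=2$ is used.

Let $g=\sum_{j\le J}g_j(\theta_j\cdot y)$, choose unit vectors $v_j\perp\theta_j$, and put
$$U(z)=\prod_{j=1}^J\Big(1+\frac{v_j\cdot z}{v_j\cdot\zeta}\Big),\qquad z\in\mathbb C^2.$$
On the polydisc of radius $c_1/4$ we have $2^{-J}\le|U|\le2^J$. Let $T$ be the Taylor polynomial of $1/U$ at $0$ of total degree $J-1$, and let $Z=1-UT$. All monomials of $Z$ have degree between $J$ and $2J$. By Cauchy's estimates for $U$ and $1/U$, the moduli of its coefficients sum to at most $C^J$. So (5) gives
$$|Z(\nabla/m)u|\le(C\eta)^J. \tag{6}$$

*Conclusion.* We have
$$e^{m\zeta\cdot y}\,U(\nabla/m)T(\nabla/m)u=\Big(\prod_{j=1}^J\frac{v_j\cdot\nabla}{m\,v_j\cdot\zeta}\Big)\Big[e^{m\zeta\cdot y}\,T(\nabla/m)u\Big].$$
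The function in square brackets is smooth and compactly supported, and $\prod_j(v_j\cdot\nabla)g=0$ in the sense of distributions. Hence the left side integrates to zero against $g$. By (5) and (6),
$$\Big|\int g\,e^{m\zeta\cdot y}u\,dy\Big|=\Big|\int g\,e^{m\zeta\cdot y}Z(\nabla/m)u\,dy\Big|\le(C\eta)^J\|\omega g\|_{L_1(B)}.$$
Choosing $\eta$ with $C\eta\le1/2$ completes the proof. □
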